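# Exact bilinear controllability for the linear KdV–Schrödinger equation: the threshold 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear KdV–Schrödinger equation on the torus with purely imaginary bilinear controls acting through the profiles $1,\cos x,\sin x,\cos 2x,\sin 2x$. Buffe, Duca and Parada proved small-time approximate controllability in $L^2$. We determine the regularity at which approximation can be replaced by equality. Two states of the same norm whose Fourier coefficients are $O(|k|^{-a|k|})$ for some $a>3/2$ can be joined exactly, in any time, by a smooth compactly supported control. The exponent $3/2$ cannot be lowered: with these five profiles and controls of bounded variation, decay with every exponent $a<3/2$ is preserved. Both results hold for every value of the Schrödinger coefficient, including zero.

## 1. Introduction

We study the following equation on $\mathbb T=\mathbb R/2\pi\mathbb Z$:
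$$\partial_t\psi+\partial_x^3\psi-i\alpha\partial_x^2\psi=i(u\cdot Q)\psi,\qquad \psi(0)=\psi_0. \tag{KdV-Sch}$$
Here $\alpha\in\mathbb R$, the control is $u:(0,T)\to\mathbb R^q$, and the smooth real profiles $Q_j$ satisfy
$$\mathcal V:=\operatorname{span}_{\mathbb R}\{1,\cos x,\sin x,\cos 2x,\sin 2x\}\subset\operatorname{span}\{Q_0,\dots,Q_{q-1}\}. \tag{1.1}$$
The flow preserves the $L^2$ norm. Under (1.1), Buffe, Duca and Parada [BDP] proved that any state can be steered arbitrarily close in $L^2$ to any other state of the same norm, in arbitrarily small time. Their proof adapts the saturation method of Duca and Nersesyan [DN] and the control of diffeomorphisms of Beauchard and Pozzoli [BP].

By the theorem of Ball, Marsden and Slemrod [BMS], exact controllability fails in every Sobolev space on which the profiles act boundedly. For Schrödinger equations, this obstruction has been avoided by using profiles whose couplings between eigenfunctions decay only polynomially [B, BL, BD]. The results closest to ours are the small-time global exact controllability theorems of Nersesyan [Ner] and of Buffe, Duca and Robert [BDR] for nonlinear Schrödinger equations on the circle. Both add two non-smooth profiles, with infinitely many Fourier modes, to the trigonometric ones.

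In this work we keep the five profiles of [BDP] and ask which states can be reached exactly. The relevant quantity is
$$\mathfrak a(\psi):=\liminf_{|k|\to\infty}\frac{\log(1/|\widehat\psi(k)|)}{|k|\log|k|}\in[0,\infty].$$
It is the reciprocal of the order of growth of the Laurent series $\sum\widehat\psi(k)z^k$. Trigonometric polynomials and periodized Gaussians have $\mathfrak a=\infty$.

**Theorem 1.1 (Small-time global exact controllability).** *Let $\alpha\in\mathbb R$ and assume (1.1). Let $T>0$, and let $\psi_0,\psi_1$ have the same $L^2$ norm and satisfy $\mathfrak a(\psi_0),\mathfrak a(\psi_1)>3/2$. Then there is $u\in C_c^\infty((0,T);\mathbb R^q)$ such that the solution of (KdV-Sch) satisfies $\psi(T)=\psi_1$.*

**Theorem 1.2 (Optimality).** *Let $\alpha\in\mathbb R$ and assume that the profiles span exactly $\mathcal V$. Let $\mathfrak a(\psi_0)\ge3/2$, $b<3/2$ and $M>0$. There is $C$ such that*
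$$|\widehat{\psi(T)}(k)|\le C|k|^{-b|k|},\qquad k\ne0,$$
*whenever $T+\|u\|_{L^\infty}+\operatorname{Var}(u)\le M$. In particular, no state with $\mathfrak a<3/2$ can be reached from $\psi_0$, in any time, by a control of bounded variation.*

**Remark 1.3.** These theorems describe the cost of the piecewise constant controls of [BDP]. Fix $T>0$, profiles spanning $\mathcal V$, and states of equal norm with $\mathfrak a(\psi_0)>3/2$.

- If $\mathfrak a(\psi_1)>3/2$, every precision $\varepsilon$ is achieved at time $T$ with $\|u\|_{L^\infty}+\operatorname{Var}(u)$ bounded independently of $\varepsilon$. It suffices to discretize the control of Theorem 1.1.
- If $\mathfrak a(\psi_1)<3/2$, this quantity must tend to infinity as $\varepsilon\to0$, because the bound of Theorem 1.2 passes to $L^2$ limits.

We do not decide which targets with $\mathfrak a=3/2$ are reachable, nor what controls of unbounded variation can reach.

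### The method of travelling potentials

Airy waves all travel in the same direction. A potential moving against them at speed $N^2$ resonates with none of them, even when its amplitude is a small multiple of $N^3$. It can therefore be switched on in a short time with an error $e^{-N^{7/5}}$. While it is on, it couples the ground mode to the $k$-th mode with strength at least $C^{-|k|}$, for $|k|\lesssim N$.

We run a Newton scheme in which $N$ grows with the number of modes being corrected. This gives approximate controllability in very strong norms. A second Newton scheme, around a weak potential $\cos2x$, reaches the sharp exponent. That potential shifts frequencies by two at a price $|k|^{-3}$, which is the origin of $3/2$.

Several ingredients are classical. Linearizing around a nontrivial trajectory is Coron's return method [C]. A Nash–Moser scheme was used for bilinear control in [B], and Newton steps on successive time intervals appear in [ACU]; see also [M]. The biorthogonal functions follow Fattorini and Russell [FR]. Lemma 3.1 is an adiabatic theorem of Nenciu's type [Nen], which we prove with the uniformity that we need. In Section 3.2 we use the closure argument of [BP] and two-level rotations as in [BCCS].

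## 2. Preliminaries

Norms $\|\cdot\|$ and scalar products refer to $L^2(\mathbb T,dx/2\pi)$, and states have norm one. We write $e_k=e^{ikx}$, $D=-i\partial_x$ and $\langle k\rangle=1+|k|$. Constants may depend on $\alpha$. A function of time is called *Gevrey* if its $j$-th derivative is bounded by $C^{j+1}(j!)^{5/4}$.

### 2.1. Moving frames and weighted spaces

Choose $k_0\in\mathbb Z$ with $\mu:=k_0-\alpha/3\in(0,1]$. Put
$$P=D+\mu,\qquad \kappa_k=k+\mu,\qquad r_k=|\kappa_k|,\qquad \Delta_{kl}=|\kappa_k^3-\kappa_l^3|.$$
Then $\Delta_{kl}\ge|k-l|^3/4$ and $\Delta_{kl}\ge\frac34|k-l|\max(r_k,r_l)^2$. Dividing $\psi$ by $\exp(ik_0x-2i\alpha^3t/27)$ does not change $\mathfrak a$. For $u\cdot Q=V(t)\in\mathcal V$, it turns (KdV-Sch) into
$$\partial_t\psi=i\big(p(P)+V(t,x)\big)\psi,\qquad p(\xi)=\xi^3+R\xi, \tag{2.1}$$
with $R=-\alpha^2/3$. Replacing $\psi$ by $e^{it(R'-R)P}\psi$ changes $R$ into $R'$ and $V(t,x)$ into $V(t,x+(R'-R)t)\in\mathcal V$. We may thus choose $R$ freely if we work modulo the group $\mathcal G$ of translations and constant phases.

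Let $\mathcal U(T)$ be the set of operators $gU$, where $g\in\mathcal G$ and $U$ is the propagator of (2.1), on an interval of length at most $T$, for a Gevrey potential compactly supported in that interval. We write $\psi\xrightarrow{T}\psi'$ if $gU\psi=\psi'$ with a potential that is only required to be $C_c^\infty$. Both notions are independent of $R$ and stable under concatenation, with times adding.

Let $\mathcal J\psi(x)=\overline{\psi(-x)}$. If $\psi$ solves (2.1), then $\mathcal J\psi(T-t)$ solves it with potential $V(T-t,-x)$. Hence $U\in\mathcal U(T)$ implies $\mathcal JU^{-1}\mathcal J\in\mathcal U(T)$, and $\psi\xrightarrow{T}\psi'$ implies $\mathcal J\psi'\xrightarrow{T}\mathcal J\psi$.

For a function $\omega$ on $[0,\infty)$, set $\|\psi\|_\omega=\sum_ke^{\omega(r_k)}|\widehat\psi(k)|$. A *weight* is a function
$$\omega(r)=\sigma r+ar\log(1+r/L),\qquad \sigma,a\ge0,\quad L\ge1.$$
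We write $\ell(r)=r\log(1+r)$. Since $\omega'$ is concave and nonnegative, $\Omega(E):=\omega(E^{1/3})$ is concave. Therefore, for $n\ge0$,
$$\omega(\max(r_k,n))-\omega(\max(r_l,n))\le\Omega(n^3+\Delta_{kl})-\Omega(n^3)\le\Omega(\Delta_{kl})\le\tfrac12\Delta_{kl}^{7/20}+C_{\sigma,a}. \tag{2.2}$$

For $R\ge1$ and $V\in\mathcal V$, the operator $H=p(P)+V$ has an orthonormal basis of eigenfunctions $(\phi_k)_{k\in\mathbb Z}$, with nondecreasing eigenvalues satisfying
$$|\lambda_k-p(\kappa_k)|\le\|V\|_{L^\infty}. \tag{2.3}$$
This follows by tracking the eigenvalues of $p(P)+sV$ for $0\le s\le1$ [K, Chapter VII]. We put $Q^m_{kl}=\langle e^{imx}\phi_l,\phi_k\rangle$ for $|m|\le2$.

**Lemma 2.1.** *Let $V$ be constant in time near $0$ and near $\tau$, with corresponding eigenpairs $(\lambda_k^-,\phi_k^-)$ and $(\lambda_k^+,\phi_k^+)$. Assume $\|\partial_t^jV\|_{L^1L^\infty}\le M\Gamma^j(j!)^{5/4}$ for $j\ge1$. Then the propagator $U$ on $[0,\tau]$ satisfies, with an absolute $c>0$,*
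$$|\langle U\phi_l^-,\phi_k^+\rangle|\le\exp\big(M+1-c(|\lambda_k^+-\lambda_l^-|/\Gamma)^{4/5}\big).$$

*Proof.* Let $U_s$ be the propagator for $V(\cdot+s)$, and let $E=\lambda_k^+-\lambda_l^-$. For small $s$,
$$\langle U_s\phi_l^-,\phi_k^+\rangle=e^{isE}\langle U\phi_l^-,\phi_k^+\rangle.$$
By the Dyson expansion around $U$, the Taylor coefficients of $U_s$ are majorized by those of $\exp\sum_{j\ge1}s^j\|\partial_t^jV\|_{L^1L^\infty}/j!$. Truncate this sum at $j=m$ and take $s=(2\Gamma m^{1/4})^{-1}$. This gives
$$|E|^m|\langle U\phi_l^-,\phi_k^+\rangle|\le(2\Gamma m^{5/4})^me^M.$$
Choose $m=\lfloor(|E|/2e\Gamma)^{4/5}\rfloor$. ∎

For a fixed Gevrey potential, this matrix is thus $O(\exp(-c\Delta_{kl}^{4/5}))$. By (2.2), the matrix and its inverse are bounded on $\ell^1(e^{\omega(r_k)})$ for every weight. In particular, elements of $\mathcal U(T)$ and their inverses are bounded for every $\|\cdot\|_\omega$.

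### 2.2. Eigenfunctions

For $\rho\ge1$ we use the algebra norm $|f|_\rho=\sum\rho^{|j|}|\widehat f(j)|$. Let $\Pi$ remove the mean. If $\varphi=e^{i\kappa x+i\theta}$ and $\zeta=\partial_x\theta$, then
$$\frac{p(D)\varphi}{\varphi}=p(\kappa+\zeta)+3(\kappa+\zeta)D\zeta+D^2\zeta=p(\kappa)+\mathsf s(D)\zeta+\mathcal N(\zeta), \tag{2.4}$$
where
$$\mathsf s(j)=R+3\kappa^2+3\kappa j+j^2,\qquad \mathcal N(\zeta)=3\kappa\zeta^2+\tfrac32D(\zeta^2)+\zeta^3.$$
Given $W\in\mathcal V$ of mean zero, define $\mathcal T\zeta=-\mathsf s(D)^{-1}\Pi(W+\mathcal N(\zeta))$.

**Lemma 2.2.** *There are absolute constants $\eta_0,C$ with the following property. Let $R\ge1$, $\kappa_*\in\mathbb R$, $K=(R+\kappa_*^2)^{1/2}$ and $|W|_\rho\le\eta_0K^3$. For complex $\kappa$ with $|\kappa-\kappa_*|<K/100$, the iterates $\mathcal T^m0$ converge to a fixed point $\zeta_\kappa$, holomorphic in $\kappa$. With $\Lambda(\kappa)=p(\kappa)+\widehat{\mathcal N(\zeta_\kappa)}(0)$,*
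$$|\zeta_\kappa|_\rho\le C|W|_\rho K^{-2},\qquad |\Lambda(\kappa)-p(\kappa)|\le C|W|_\rho^2K^{-3}.$$
*If $\kappa=\kappa_*$ and $|W|_{2\rho}\le\eta_0K^3$, then $|\zeta_\kappa-\overline{\zeta_\kappa}|_\rho\le C$.*

*Proof.* Since $3\kappa_*^2+3\kappa_*j+j^2\ge(\kappa_*^2+j^2)/6$, we have $|\mathsf s(j)|\ge(K^2+j^2)/12$ on the disc. Hence
$$|\mathcal T\zeta|_\rho\le C\big(K^{-2}|W|_\rho+K^{-1}|\zeta|_\rho^2+K^{-2}|\zeta|_\rho^3\big),$$
and the analogous bound holds for differences. Thus $\mathcal T$ is a $\frac14$-contraction on a ball of radius $C|W|_\rho K^{-2}$. This proves the first assertions.

For real $\kappa$, conjugating the equation gives
$$\bar\zeta=\mathcal T\bar\zeta+\mathsf s(D)^{-1}\big(6\kappa D\bar\zeta+3D(\bar\zeta^2)\big).$$
The last term is $O(1)$, because $|Df|_\rho\le|f|_{2\rho}$. The contraction property then bounds $\zeta-\bar\zeta$. ∎

Let $\theta_\kappa$ be the primitive of $\zeta_\kappa$ with mean zero. For real $\kappa$, (2.4) shows that $e^{i\theta_\kappa}$ is an eigenfunction of $p(D+\kappa)+W$, so $\Lambda(\kappa)$ is real. By (2.3), for large $|k|$,
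$$\lambda_k=\Lambda(\kappa_k),\qquad \phi_k\in\mathbb C\exp(ikx+i\theta_{\kappa_k}). \tag{2.5}$$
If $R=N^2$ and $|W|_e\le\eta N^3$ with $\eta$ small, Cauchy's estimates give, for all real $\kappa$,
$$|\Lambda'-p'|\le N^2/10,\qquad |\Lambda'''-6|\le1,\qquad |\partial_\kappa\theta_\kappa|_e\le C\eta. \tag{2.6}$$
In this case $\Lambda$ is strictly increasing, and counting the remaining eigenvalues shows that (2.5) holds for every $k$.

**Lemma 2.3.** *Fix $R\ge1$, $M>0$, $0\le b<3/2$ and $s>0$. Uniformly for $V\in\mathcal V$ with $\|V\|_{L^\infty}\le M$,*
$$|Q^m_{kl}|\max\big(1,e^{b\ell(r_k)-b\ell(r_l)}\big)\le C\langle l\rangle^{2b}e^{-s|k-l|}.$$

*Proof.* We may assume that $V$ has mean zero. Put $\nu=|k-l|$ and $h=\max(\langle k\rangle,\langle l\rangle)$. We first prove
$$|Q^m_{kl}|\le C^{\nu+1}h^{-\frac32(\nu-2)_+}. \tag{2.7}$$

Let $A_j=\sup_{|i-k|\ge j}|\widehat{\phi_k}(i)|$. The eigenvalue equation gives $A_j\le Cj^{-3}A_{j-2}$ for large $j$, so $A_j\le C^{j+1}(j!)^{-3/2}$. Using $i!\,j!\ge2^{-i-j}(i+j)!$, we obtain $|Q^m_{kl}|\le C^{\nu+1}(\nu!)^{-3/2}$. This proves (2.7) when $\nu\ge h/2$ or $h$ is bounded.

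In the remaining case, $K\asymp h$ on the segment $[\kappa_l,\kappa_k]$, and Lemma 2.2 applies with $\rho=ch^{3/2}$. Together with Cauchy's estimate in $\kappa$, it gives $|\theta_{\kappa_l}-\overline{\theta_{\kappa_k}}|_\rho\le C(\nu+1)$. The normalizing constants in (2.5) are bounded, since $|\theta_\kappa|_1\le Ch^{-2}$. Thus $|e^{i(k-l)x}\phi_l\overline{\phi_k}|_\rho\le C^{\nu+1}$, and (2.7) follows.

Finally, $e^{b|\ell(r_k)-\ell(r_l)|}\le(Ch)^{b\nu}$. The quantity to be estimated is therefore at most $C^{\nu+1}h^{2b-(3/2-b)(\nu-2)_+}$. We conclude with $\nu/2\le h\le\langle l\rangle(1+\nu)$. ∎

## 3. Bilinear control in analytic norms

### 3.1. Adiabatic limit

**Lemma 3.1.** *Let $\chi:[0,1]\to[0,1]$ be Gevrey and equal to $0$ or to $1$ near each endpoint. Let $w\in\mathcal V$ have mean zero, with $|w|_e$ below a small absolute constant. Put $R=N^2$ and $\tau=N^{-1/20}$. Let $U$ be the propagator on $[0,\tau]$ for $W=N^3\chi(t/\tau)w$. For $N\ge N_0(\chi)$ there are real numbers $\beta_l$ such that*
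$$|\langle U\phi_l^-,\phi_k^+\rangle-e^{i\beta_l}\delta_{kl}|\le\exp\big(-N^{7/5}-\Delta_{kl}^{7/20}\big)\qquad\text{for all }k,l.$$

*Proof.* **Step 1.** Let $\kappa$ and $K$ be as in Lemma 2.2. Starting from $\zeta_0=0$, define
$$\zeta_{m+1}=\mathcal T\zeta_m+\mathsf s(D)^{-1}\partial_t\theta_m,$$
where $\theta_m$ is the primitive of $\zeta_m$ with mean zero. Put $J=\lfloor N^{3/2}\rfloor$ and $\varsigma=N^{-9/20}$. We use the algebra norms
$$\|f\|_{(j)}=\sup_t\sum_{i\le j}\frac{\varsigma^i}{i!}|\partial_t^if(t)|_e,\qquad j\le J+2.$$
Since $(\varsigma/\tau)J^{1/4}\to0$, we have $\|W\|_{(J+2)}\le2N^3|w|_e$. The map $\zeta_m\mapsto\mathsf s(D)^{-1}\partial_t\theta_m$ has norm at most $CJ/(\varsigma N^2)\le CN^{-1/20}$ from $\|\cdot\|_{(j)}$ to $\|\cdot\|_{(j-1)}$. The estimates in the proof of Lemma 2.2 therefore give, by induction on $m\le J$,
$$\|\zeta_m\|_{(J+2-m)}\le C|w|_eN^3K^{-2},\qquad \|\zeta_{m+1}-\zeta_m\|_{(J+1-m)}\le C2^{-m}N^3K^{-2}.$$

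**Step 2.** Define $\Theta(0)=0$ and $\dot\Theta=p(\kappa)+\widehat{\mathcal N(\zeta_J)}(0)$. By (2.4), the function $\varphi=\exp i(\kappa x+\theta_J+\Theta)$ solves
$$\partial_t\varphi=i(p(D)+W-\mathsf r)\varphi,\qquad \mathsf r=\mathsf s(D)(\zeta_J-\zeta_{J+1}),\qquad \|\mathsf r\|_{L^\infty}\le CN^32^{-J}. \tag{3.1}$$
Near the endpoints, $\zeta_J=\mathcal T^J0$ is within $CN2^{-J}$ of the stationary fixed point. Take $\kappa=\kappa_l$. Duhamel's formula and (2.5) give
$$\|U\phi_l^--e^{i\beta_l}\phi_l^+\|\le CN^32^{-J},$$
uniformly in $l$. This proves the lemma when $\Delta_{kl}\le N^4$.

If $\Delta_{kl}>N^4$, then $|\lambda_k^+-\lambda_l^-|\ge\Delta_{kl}/2$. Lemma 2.1, with $M=CN^3$ and $\Gamma=C/\tau$, bounds the entry by $\exp(-c\Delta_{kl}^{0.79})$, which is sufficient. ∎

By (2.2), the error matrix and its adjoint have norm $O(e^{-N^{7/5}})$ on $\ell^1(e^{\omega(\max(r_k,n))})$. This holds for every weight, uniformly in $n\ge0$ and $L\ge1$.

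### 3.2. A small-time generation of rotations

Fix $\sigma>0$. Let $\mathcal S$ be the set of bounded operators for $\|\cdot\|_{\sigma r}$ that belong to the strong closure of $\mathcal U(T)$ for every $T>0$. It is strongly closed. It is also stable under products: one approximates the last factor first, and then uses the boundedness of its approximation. Short Gevrey pulses and the Dyson series show that $e^{iV}\in\mathcal S$ for $V\in\mathcal V$.

**Proposition 3.2.** *For every $s\in\mathbb R$, $e^{isD^2}\in\mathcal S$.*

*Proof.* Apply Lemma 3.1 with $w=\epsilon(\cos x+\cos2x)$ and a nonzero $\chi$ vanishing near both endpoints. For $|\kappa|<N/100$, its proof gives
$$\Theta(\tau)=\tau p(\kappa)+\tau N^3F_N(\kappa/N).$$
Here $F_N$ is holomorphic, uniformly bounded and continuous in $\epsilon$.

Put $z=\kappa/N$. By (2.4), (3.1) and $\|\zeta_J\|_{(1)}\le CN$,
$$(z+\zeta_J/N)^3+(z+\zeta_J/N)+\chi w=N^{-3}\dot\Theta+O(1/N).$$
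Let $g(y)=y-y^3+3y^5+\cdots$ be the local inverse of $y\mapsto y^3+y$. Apply $g$ and take the mean in $x$. We find that $N^{-3}\dot\Theta$ converges uniformly to the solution $E=E(z)$ of
$$I(E):=\frac1{2\pi}\int_{\mathbb T}g(E-\chi w)\,dx=z.$$
Let $m_3=\frac34\epsilon^3\chi^3$ be the mean of $(\chi w)^3$. Expanding $g$ gives
$$E(0)=-m_3+O(\epsilon^5),\qquad I''(E(0))=-54m_3+O(\epsilon^5),\qquad E''(0)=54m_3+O(\epsilon^5).$$
Hence, for a small fixed $\epsilon_0$, the limits of $F_N''(0)$ at $\epsilon=\pm\epsilon_0$ are real and have opposite signs. Since $\tau N\to\infty$, for large $N$ we can choose $|\epsilon|\le\epsilon_0$ with $\frac12\tau N\operatorname{Re}F_N''(0)=s$.

By Taylor's formula, for each fixed $k$,
$$\operatorname{Re}\Theta(\tau)\big|_{\kappa=\kappa_k}=\gamma_0+\gamma_1k+sk^2+O_k(\tau),$$
with $\gamma_0,\gamma_1$ independent of $k$. The imaginary part tends to zero by (3.1) and unitarity. Thus $g_NUe_k\to e^{isk^2}e_k$ for suitable $g_N\in\mathcal G$. Lemma 3.1 bounds $U$ uniformly for $\|\cdot\|_{\sigma r}$ and makes its off-diagonal part tend to zero. This gives strong convergence. ∎

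**Theorem 3.3.** *If $\|\psi\|_{\sigma r}<\infty$ and $T,\varepsilon>0$, there is $U\in\mathcal U(T)$ with $\|U\psi-e_0\|_{\sigma r}<\varepsilon$.*

*Proof.* Fix $k_1\in\mathbb Z$ and $\vartheta\in\mathbb R$. Put
$$A_s=e^{isD^2}\cos\big(x+\vartheta-s(2k_1+1)\big)e^{-isD^2}.$$
Then $e^{itA_s}\in\mathcal S$ for all real $t$. By the Lie product formula for bounded operators, the same holds for the average of $A_s$ over $s=\pi j/h$, $0\le j<h$. This average couples $e_k$ with $e_{k+1}$ only when $k\equiv k_1\pmod h$.

As $h\to\infty$, the averages stay bounded and converge strongly to the operator
$$e_{k_1}\mapsto\tfrac12e^{i\vartheta}e_{k_1+1},\qquad e_{k_1+1}\mapsto\tfrac12e^{-i\vartheta}e_{k_1},$$
which vanishes on the other modes. The resulting rotations generate the special unitary group of $\operatorname{span}\{e_k:|k|\le m\}$, for every $m$. An element of this group sends the truncation of $\psi$ to a positive multiple of $e_0$ and leaves the tail unchanged. Let $m\to\infty$. ∎

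## 4. Control of tails

### 4.1. A Newton step

Fix $H=p(P)+W$ with $R\ge1$, a base set $\mathcal B=\{0\}$ or $\{0,1\}$, a number $0\le b<3/2$, and a weight $\omega$ with $\sigma\ge10\max(1,a)$. Since $r\omega'\le1.1\,\omega$, we have
$$\omega(\beta r)\le\beta^{1.1}\omega(r)\qquad(\beta\ge1). \tag{4.1}$$
For $y=\sum y_k\phi_k$, set
$$[y]_n=\sum_{k\notin\mathcal B}e^{b\ell(r_k)+\omega(\max(r_k,n))}|y_k|.$$
Put $n'=1.01n$ and $\mathcal F=\{\pm(\lambda_k-\lambda_l):k\notin\mathcal B,\ l\in\mathcal B\}$. Our hypotheses at scale $n$ are the following.

**(H1)** For all $k,l$, $|\lambda_k-\lambda_l|\ge\Delta_{kl}$. If $r_k\le n'$ and $l\in\mathcal B$, then $|\lambda_k-\lambda_l|\le1.1n^3$.

**(H2)** Distinct points of $\mathcal F$ are at distance at least $1/C_0$.

**(H3)** For all $l$ and $|m|\le2$,
$$\sum_k|Q^m_{kl}|e^{b\ell(\min(r_k,n^2))-b\ell(\min(r_l,n^2))}\le C_0n^6.$$

**(H4)** For each $k\notin\mathcal B$ with $r_k\le n'$, there are $l(k)\in\mathcal B$ and $|m(k)|\le2$ such that
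$$|Q^{m(k)}_{k,l(k)}|\ge e^{-b\ell(r_k)-\omega(n)/10}.$$
Moreover, $E_k:=\lambda_k-\lambda_{l(k)}$ has no other representation of the form defining $\mathcal F$. We allow one exception $E_{k_1}=\lambda_{k_2}-\lambda_l$, with $l\ne l(k_2)$, provided that $r_{k_2}\le n'$ and $|Q^{m(k_2)}_{k_2,l(k_2)}|\ge1/C_0$.

**Proposition 4.1.** *Assume (H1)–(H4), with $n$ large in terms of $\sigma,a,C_0$ only. Let $\|y\|=1$, $[y]_n\le1$, and $|y_l|\ge1/2$ for $l\in\mathcal B$. Put $\tau=n^{-1/2}$. There is a Gevrey potential $V$, compactly supported in $(0,\tau)$, such that the propagator $e^{i\tau H}S$ of $H+V$ satisfies*
$$[Sy]_{n'}\le[y]_n+e^{-n},\qquad \|S-I\|_{L^2\to L^2}\le e^{-n},\qquad \|V\|_{C^j}\le C_je^{-n}\quad(j\ge0).$$
*If $b=0$, the matrices of $S$ and $S^{-1}$ have norm at most $1+e^{-n}$ on $\ell^1(e^{\omega(r_k)/10})$.*

*Proof.* **Step 1: the moment problem.** We write $\widehat f(\xi)=\int fe^{-i\xi t}dt$ for functions of time. Let $\chi$ be a Gevrey bump in $(0,1)$ with integral one. For $E\in\mathcal F$, define
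$$\widehat{f_E}(E+z)=\widehat\chi(\tau z)\prod_{E'\in\mathcal F\setminus\{E\}}\Big(1-\frac{z}{E'-E}\Big).$$
By (H1), an interval of length $x$ contains at most $C(1+x^{1/3})$ points of $\mathcal F$. With (H2), this bounds the product by $Ce^{C|z|^{1/3}}$, so
$$|\widehat{f_E}(E+z)|\le\exp\big(C/\tau-c|\tau z|^{4/5}\big). \tag{4.2}$$
Thus $f_E$ is Gevrey, and $\widehat{f_E}(E')=\delta_{EE'}$ on $\mathcal F$. It is supported in $\tau\operatorname{supp}\chi$, as one sees by passing to the limit in the partial products.

Take
$$V=2\operatorname{Re}\sum_{k\notin\mathcal B,\ r_k\le n'}\gamma_kf_{E_k}(t)e^{im(k)x}=:\sum_{|m|\le2}v_m(t)e^{imx},$$
and let $S=I+\sum_{j\ge1}S_j$ be the Dyson series. Write $y=y_{\mathcal B}+y^\perp$, where $y_{\mathcal B}$ is the component on the base set.

Apart from the exception in (H4), the $k$-th coefficient of $S_1y_{\mathcal B}$, for $k\notin\mathcal B$, equals $i\gamma_kQ^{m(k)}_{k,l(k)}y_{l(k)}$ if $r_k\le n'$, and vanishes otherwise. Choose $\gamma_k$ so that this coefficient equals $-y_k$. In the exceptional case, the equation for $k_2$ has an extra term $O(|\gamma_{k_1}|)$, and we solve it last. In all cases,
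$$|\gamma_k|\le Ce^{-0.9\omega(n)}.$$
With (4.2), this proves the bounds on $V$ and on $S-I$.

**Step 2: the remainder.** Let $\widetilde\Omega(E)=\ell(E^{1/3})$, and define the even subadditive function
$$\Upsilon(E)=\Omega(n^3+|E|)-\Omega(n^3)+b\big(\widetilde\Omega(n^6+|E|)-\widetilde\Omega(n^6)\big).$$
We have $\Upsilon(E)\le C(1+|E|^{2/5})$. By (H1) and (4.1),
$$\Upsilon(E_k)\le(2.1^{1.1/3}-1)\,\omega(n)+1\le0.32\,\omega(n).$$
For a function of time, put $\|v\|_\Upsilon=\sup_\xi(1+\xi^2)e^{\Upsilon(\xi)}|\widehat v(\xi)|$. Then (4.2) gives
$$\|v_m\|_\Upsilon\le\exp\big(-0.58\,\omega(n)+C\sqrt n\big).$$

The $(k,l)$ entry of $i^{-j}S_j$ is a sum over paths $l=k^0,\dots,k^j=k$ and over $m_1,\dots,m_j$. Each term is $\prod_iQ^{m_i}_{k^ik^{i-1}}$ multiplied by
$$\int_{0<t_1<\dots<t_j<\tau}\prod_iv_{m_i}(t_i)e^{-\mathrm i(\lambda_{k^i}-\lambda_{k^{i-1}})t_i}\,dt.$$
Fix the differences $t_i-t_1$ and integrate first in $t_1\in\mathbb R$. This produces the Fourier transform, at $\lambda_k-\lambda_l$, of a product of translates of the $v_{m_i}$. By subadditivity, the full integral is at most $e^{-\Upsilon(\lambda_k-\lambda_l)}\prod_i\|v_{m_i}\|_\Upsilon$.

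Now split the exponent in $[\cdot]_n$ as
$$b\ell(\min(r_k,n^2))+\Big\{\omega(\max(r_k,n))+b\ell(\max(r_k,n^2))-b\ell(n^2)\Big\}.$$
By (2.2) and (H1), the term in braces increases by at most $\Upsilon(\lambda_k-\lambda_l)$ from $l$ to $k$. The first term is handled along each path by (H3). Hence $S_j$ has norm at most $e^{-0.57j\omega(n)}$ on the corresponding weighted $\ell^1$ space, with the indices in $\mathcal B$ included.

In that space, $y^\perp$ has norm at most $1$ and $y_{\mathcal B}$ has norm at most $Ce^{\omega(n)}$. Therefore
$$\Big[S_1y^\perp+\sum_{j\ge2}S_jy\Big]_n\le Ce^{-0.14\omega(n)}.$$
Replacing $n$ by $n'$ costs a factor of at most $e^{0.012\omega(n)}$. Outside $\mathcal B$, the remaining term $y+S_1y_{\mathcal B}$ is the part of $y$ with $r_k>n'$, whose weights do not change. This proves the first estimate.

For the last assertion, repeat Step 2 with $\Upsilon(E)=\Omega(|E|)/10$, for $S$ and for $S^*=S^{-1}$. ∎

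Suppose that the hypotheses hold for one operator $H$ at all scales $n_i=1.01^in_0$, with $n_0$ large. Suppose also that initially $[y]_{n_0}\le3/4$ and $|y_l|\ge0.6$ on $\mathcal B$. We may then apply Proposition 4.1 on consecutive time intervals. The total time is $O(n_0^{-1/2})$, and the added potential is smooth and flat at the final time. The final state belongs **exactly** to $\operatorname{span}\{\phi_l:l\in\mathcal B\}$. We call this the *full iteration*.

### 4.2. Lower bounds for the couplings

We use two operators.

- The *strong* operator is $H_N=p(P)+2A\cos x$, with $R=N^2$ and $A=\eta N^3$. Here $\eta$ is a small absolute constant.
- The *weak* operator is $H_*=p(P)+2A\cos2x$. Here $R\ge1$ is fixed and transcendental over $\mathbb Q(\mu)$, and $A>0$ is then fixed sufficiently small.

**Proposition 4.2.** *(i) For $H_N$ and $k\ne0$,*
$$\max_{|m|\le2}|Q^m_{k0}|\ge C^{-|k|}(1+|k|/N)^{-8|k|},$$
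*with $C$ independent of $N$.*

*(ii) For $H_*$, $l\in\{0,1\}$ and $\nu=|k-l|$ odd,*
$$\max_{m=\pm1}|Q^m_{kl}|\ge C^{-\nu}\nu^{-3\nu/2}.$$

*Proof.* **Step 1: a recurrence.** Write the potential as $2A\cos dx$. Let $\phi,\phi'$ be the two eigenfunctions, ordered so that $\lambda<\lambda'$, and let $\nu$ be the difference of their indices. Index their Fourier coefficients $c_\kappa,c'_\kappa$ by $\kappa\in\mu+\mathbb Z$. For a polynomial $f$, put
$$M_j[f]=\sum_\xi f(\xi)\,\overline{c_{\xi-j/2}}\;c'_{\xi+j/2},\qquad X_j=M_j[1],\qquad Y_j=M_j[\xi].$$
Thus $X_j$ is the $j$-th Fourier coefficient of $\bar\phi\phi'$, and $X_0=0$. With $f^\pm=f(\cdot\pm d/2)$, the two eigenvalue equations give
$$M_j\big[f\cdot(p(\xi-j/2)-\lambda)\big]+AM_{j+d}[f^+]+AM_{j-d}[f^-]=0,$$
$$M_j\big[f\cdot(p(\xi+j/2)-\lambda')\big]+AM_{j+d}[f^-]+AM_{j-d}[f^+]=0.$$
Set
$$\Delta=\lambda'-\lambda,\quad \Sigma=\lambda'+\lambda,\quad G_j=j^3/4+Rj-\Delta,\quad B_j=4j^3+4Rj+2\Delta.$$
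The second identity minus the first, with $f=1$, gives $3jM_j[\xi^2]=-G_jX_j$. Next, take $3j$ times the sum of the identities for $f$, and subtract twice their difference for $\xi f$. For $f=1$ and $f=\xi$, this gives
$$B_jY_j-3j\Sigma X_j+A(6j+2d)X_{j+d}+A(6j-2d)X_{j-d}=0, \tag{4.3}$$
$$-\frac{B_jG_j}{3j}X_j-3j\Sigma Y_j+A(6j+4d)Y_{j+d}+A(6j-4d)Y_{j-d}=0\quad(j\ne0). \tag{4.4}$$
Put $K=\sqrt R+\nu$ and $u_j=|X_j|+|Y_j|/K$. Since $\Delta\le C\nu K^2$ and $|\Sigma|\le CK^3$,
$$u_{j+d}\le C(\nu/j)^2(K^3/A)(u_j+u_{j-d}),\qquad 1\le j\le2\nu. \tag{4.5}$$
Any product of distinct factors $(2\nu/j)^2$ in this range is at most $e^{4\nu}$.

**Step 2: proof of (i).** Let $X=\max_{|j|\le2}|X_j|$. We have $\Delta\ge N^2/2$ and $B_1\ge4N^2$. Equation (4.3) at $j=0$ and $j=1$ therefore gives $u_0+u_1\le C(K/N)^2X$. By (4.5),
$$\max_{0<j<2\nu}|X_j|\le C^\nu(K/N)^{6\nu+2}X.$$

It remains to bound the left side from below. By (2.5) and (2.6),
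$$g:=\phi/\phi'=\gamma e^{-i\nu x}e^{i\vartheta},\qquad |\vartheta|_e\le C\eta\nu.$$
Since $\|g\phi'\|=\|\phi'\|$, we have $|\gamma|\le e^{C\eta\nu}$. Now
$$1=\|\phi\|^2=\sum_jX_j\widehat g(-j),\qquad |X_j|\le1.$$
For small $\eta$, the terms with $|j-\nu|\ge\nu$ contribute at most $e^{C\eta\nu-\nu}(e^{C\eta\nu}-1)\le1/2$. Hence $\max_{0<j<2\nu}|X_j|\ge\frac12e^{-2C\eta\nu}$, which proves (i).

**Step 3: proof of (ii).** Let $j=-J$ be odd and negative, and put $h=\nu+J$. As a system for $(X_j,Y_j)$, equations (4.3)–(4.4) have determinant of modulus
$$9J^2\Sigma^2+B_j^2|G_j|/(3J)\ge ch^9/J, \tag{4.6}$$
uniformly for small $A$.

To see this, note that $|G_j|\asymp h^3$. For large $h$, either $|B_j|\gtrsim h^3$, or $J\asymp\nu\asymp h$ and $|\Sigma|\gtrsim h^3$. For bounded $h$, we have $B_j\ne0$ at $A=0$: it lies in $(4j+2\nu)R+\mathbb Q(\mu)$, and $\nu$ is odd. Continuity in $A$ completes the proof of (4.6). The same observations show that $|B_{-1}|\ge c$.

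The entries of the system are $O(h^6/J)$. With $U_j=|X_j|+|Y_j|$, Cramer's rule therefore gives $U_j\le CA(U_{j+2}+U_{j-2})$. The sequence $(U_j)$ is bounded, so for small $A$,
$$\sup_{j\le-3,\ j\text{ odd}}U_j\le CA\,U_{-1}.$$

Let $X=|X_1|+|X_{-1}|$. Equation (4.3) at $j=-1$ now gives $|Y_{-1}|\le C\nu^3X$. In (4.4) at $j=-1$, the coefficient of $Y_1$ is $2A\ne0$, so $|Y_1|\le C_A\nu^6X$. Applying (4.5) for $j=1,3,\dots,\nu-2$, we obtain
$$|X_\nu|\le C_A^\nu\nu^{3\nu/2}X.$$
Finally, the eigenvalue gaps are uniformly positive, so up to phases $\|\phi_k-e_k\|\le CA$ for all $k$. Hence $|X_\nu|\ge1/2$. ∎

### 4.3. Strong potentials

**Lemma 4.3.** *There is $C_1$ such that, for every large $n$, some $N(n)\in[n/C_1,n/10]$ has the following property. For $H_{N(n)}$, the numbers $\pm(\lambda_k-\lambda_0)$, $k\ne0$, are pairwise at distance at least $1/C_1$.*

*Proof.* The substitution $x\mapsto\pi-x$ and uniqueness of the fixed point in Lemma 2.2 show that $\Lambda$ is odd. By (2.6), we only need to bound from below, for $k,m\ge1$, the modulus of
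$$\lambda_k+\lambda_{-m}-2\lambda_0=\Xi(c,r)-\Xi(0,\mu),\qquad \Xi(c,r)=\int_{-r}^r\Lambda'(c+s)\,ds.$$
Here $c=(k+m)/2\ge1$ and $r=\mu+(k-m)/2$.

For $r>0$, the function $\Xi(\cdot,r)$ is even and $\partial_c^2\Xi\ge10r$. The difference above is therefore at least $5\mu$ if $r\ge\mu$. It is at most $-\mu N^2$ if $r\le0$.

The only remaining case is $r=\mu-1/2>0$, for which $\mu\ge2r$. Then the difference vanishes at a unique $c_*(N)>0$. By (2.6), this zero is continuous in $N$ and comparable to $N$. For $C_1$ large, we can thus choose $N\in[n/C_1,n/10]$ with $c_*(N)\in\frac14+\frac12\mathbb Z$. Since $c\in\frac12\mathbb Z$ and $\partial_c\Xi\ge10rc$, the required bound follows. ∎

Take $\mathcal B=\{0\}$, $b=0$ and $H=H_{N(n_*)}$. Then (H1) and (H2) hold at every scale $n\ge n_*$, by (2.6) and Lemma 4.3.

To check (H3), put $K_l^2=N^2+r_l^2$. The eigenvalue equation gives $\|P^3\phi_l\|\le CK_l^3$, hence $\|[H,e^{imx}]\phi_l\|\le CK_l^2$. Since $|\lambda_k-\lambda_l|\ge\frac12|k-l|K_l^2$, we get $\sum_k|k-l|^2|Q^m_{kl}|^2\le C$. Thus $\sum_k|Q^m_{kl}|\le C$.

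By Proposition 4.2(i), the couplings needed in (H4) are at least
$$\exp\big(-Cn-9n\log(1+n/n_*)\big).$$
For $\sigma$ larger than a fixed constant, we conclude that:

- (H4) holds at $n=n_*$, for every $a$ and $L$;
- (H4) holds at all $n\ge n_*$ if $a\ge100$ and $n_*\ge L$.

**Proposition 4.4.** *Let $T,\varepsilon>0$.*

*(i) If $\mathfrak a(\psi)>a'>0$ and $\mathfrak a(\Phi)=\infty$, there is $U\in\mathcal U(T)$ with $\|U\psi-\Phi\|_{a'\ell}<\varepsilon$.*

*(ii) If $\mathfrak a(\psi)=\infty$, then $\psi\xrightarrow{T}e_0$.*

*Proof.* **Step 1: a scheme with increasing speeds.** Let $0<a<\mathfrak a(\psi)$. Fix $\sigma$ as above, then a large $n_0$ independent of $L$, and put $n_i=1.01^in_0$. Between steps, we compute $[\cdot]_n$ in the Fourier basis.

By Theorem 3.3, some $U_0\in\mathcal U(T/4)$ satisfies
$$\sum_{k\ne0}e^{\sigma\max(r_k,n_0)}|\widehat{U_0\psi}(k)|<\tfrac14.$$
By Lemma 2.1, $\|U_0\psi\|_\omega<\infty$ for $L=1$. By dominated convergence, we can therefore fix $L$ so large that $[U_0\psi]_{n_0}<1/2$.

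At step $i$, switch on the potential of $H_{N(n_i)}$ as in Lemma 3.1, apply Proposition 4.1 at scale $n_i$, and switch the potential off. The two switches contribute at most $Ce^{\omega(n_{i+1})-N(n_i)^{7/5}}\le e^{-n_i}$ to the norm. We obtain operators $U_i$ with
$$[U_{i+1}\psi]_{n_{i+1}}\le[U_i\psi]_{n_i}+2e^{-n_i}\le\tfrac23.$$
The total duration of all the steps is $O(n_0^{-1/20})$, so $U_i\in\mathcal U(T/3)$ if $n_0$ is large.

Since $\omega(r)-r\le\omega(\max(r,n))-n$, after adjusting constant phases we have
$$\|U_i\psi-e_0\|_{\omega-r}\longrightarrow0. \tag{4.7}$$
By Lemma 3.1 and the last assertion of Proposition 4.1, the inverses $U_i^{-1}$ are uniformly bounded for $\|\cdot\|_{\omega/10}$.

**Step 2: proof of (i).** Apply Step 1 to $\mathcal J\Phi$, with $a>10a'$. By (4.7) and the bound on the inverses, $\mathcal JU_i^{-1}\mathcal Je_0\to\Phi$ for $\|\cdot\|_{a'\ell}$. Fix $U_*\in\mathcal U(T/3)$ with $\|U_*e_0-\Phi\|_{a'\ell}<\varepsilon/2$.

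Now apply Step 1 to $\psi$, with $a'<a<\mathfrak a(\psi)$. The operator $U_*$ is bounded for $\|\cdot\|_{a'\ell}$, so $U=U_*U_i$ has the required property for large $i$.

**Step 3: proof of (ii).** Take $a=100$ and follow Step 1 until $n_i\ge L$. Switch on $H_{N(n_i)}$, keep it on, and run the full iteration. The final state is a multiple of $\phi_0$.

The same switch followed by the full iteration also steers $e_0$ to a multiple of $\phi_0$. Since $\mathcal J$ commutes with $H_N$, we have $\mathcal J\phi_0\in\mathbb C\phi_0$. We may therefore concatenate the first control with the time reversal of the second. At the junction, both equal $2\eta N^3\cos x$ to infinite order in the frame $R=N^2$. The resulting potential is smooth and compactly supported, and the total time is at most $T$ if $n_0$ is large. ∎

### 4.4. A weak potential

**Proposition 4.5.** *If $\mathfrak a(\psi)>3/2$ and $T>0$, then $\psi\xrightarrow{T}e_0$.*

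*Proof.* **Step 1: the hypotheses.** We use $H_*$ with $\mathcal B=\{0,1\}$. Choose $3/2<a''<a'<\mathfrak a(\psi)$, and then $0\le b<3/2$ such that $3/2-b\le(a''-b)/20$. Put
$$\omega(r)=\sigma r+(a''-b)\ell(r).$$
For small $A$ and large $n$, (H1) follows from (2.3). Hypothesis (H3) follows from Lemma 2.3; when $r_l\ge n^2$, use that lemma with $b=0$.

We next examine the frequencies at $A=0$. We have
$$p(\kappa)-p(\kappa')=(\kappa-\kappa')\Big(R+\tfrac34(\kappa+\kappa')^2+\tfrac14(\kappa-\kappa')^2\Big).$$
By the transcendence of $R$, two nonzero differences of this form agree only if the ordered pairs coincide or are related by $(\kappa,\kappa')\mapsto(-\kappa',-\kappa)$. Since $\kappa_0,\kappa_1>0$, the only coincidence in $\mathcal F$, up to sign, is
$$\lambda_{-2\mu-1}-\lambda_0=\lambda_{-2\mu}-\lambda_1,\qquad \mu\in\{\tfrac12,1\}. \tag{4.8}$$
All other pairs are uniformly separated. Indeed, two large numbers of the form $\pm p(\kappa_k)$ are either equal or far apart. If they are equal, distinct frequencies differ by $\pm(p(\kappa_1)-p(\kappa_0))$ or by $\pm(p(\kappa_l)+p(\kappa_{l'}))$ with $l,l'\in\mathcal B$. By (2.3), this separation persists for small $A$. Once $A$ is fixed, (H2) holds whether or not (4.8) persists.

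For $k\notin\mathcal B$, choose $l(k)$ with $k-l(k)$ odd, and choose $m(k)=\pm1$ by Proposition 4.2(ii). The coupling is then at least $\exp(-\frac32\ell(r_k)-C\langle k\rangle)$. By our choice of $b$, this gives the lower bound in (H4) for large $\sigma$.

If $\mu=1/2$, neither side of (4.8) is one of the $E_k$. If $\mu=1$, we modify the choice for $k=-2$, taking $l(-2)=0$ and $m(-2)=-2$. This coupling has modulus $1+O(A)$. Then (4.8), if it holds, is the exception allowed in (H4), with $k_1=-3$ and $k_2=-2$.

**Step 2: conclusion.** Fix $n_0$ so large that the full iteration applies and lasts at most $T/5$. Let $U_{\rm on}$ be the propagator of a Gevrey switch from $0$ to $2A\cos2x$ in time $T/5$. Put
$$\Phi=U_{\rm on}^{-1}\frac{\phi_0+\phi_1}{\sqrt2}.$$
By Lemma 2.1, $\mathfrak a(\Phi)=\infty$.

By Proposition 4.4(i), in time $T/5$ we can bring $\psi$ arbitrarily close to $\Phi$ for $\|\cdot\|_{a'\ell}$. We have $b\ell+\omega\le a'\ell+C$. By Lemma 2.1, we can therefore arrange that the state $y$ after the switch satisfies $[y]_{n_0}\le1/2$ and $|y_0|,|y_1|\ge0.6$.

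The full iteration steers $y$ into $\operatorname{span}\{\phi_0,\phi_1\}$. Switch the potential off in time $T/5$. By Lemma 2.1 again, the resulting state has $\mathfrak a=\infty$. Proposition 4.4(ii) steers it to $e_0$ in the remaining time. ∎

*Proof of Theorem 1.1.* We may normalize both states. Proposition 4.5, applied to $\psi_0$ and to $\mathcal J\psi_1$, gives
$$\psi_0\xrightarrow{T/3}e_0\xrightarrow{T/3}\psi_1.$$
Return to the frame $R=-\alpha^2/3$. We have $gU=(gUg^{-1})g$, and $\mathcal G$ acts on $e_0$ by constant phases. Hence one potential in $C_c^\infty$ steers $\psi_0$ to a multiple of $e_0$, and another steers a multiple of $e_0$ to $\psi_1$.

On the remaining interval between them, a compactly supported potential independent of $x$ adjusts the phase. By (1.1), the resulting potential has the form $u\cdot Q$ with $u\in C_c^\infty((0,T);\mathbb R^q)$. ∎

## 5. An obstruction below the threshold

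*Proof of Theorem 1.2.* We work in the frame $R=1$, which changes the bound on the variation by a controlled amount. We may assume $0\le b<3/2$. Constants below depend only on $\psi_0,b,M$ and the equation.

Suppose first that $V$ is smooth and compactly supported in $(0,T)$. Put $s(t)=\int_0^t\|\partial_tV\|_{L^\infty}$, so that $s\le C$. Let $(\lambda_k(t),\phi_k(t))$ be the eigenpairs of $p(P)+V(t)$, and let $y_k=\langle\psi,\phi_k\rangle$.

By (2.3), there is $k_*$ such that, for $|k|>k_*$, the eigenvalue $\lambda_k$ is simple and $|\lambda_k-\lambda_l|\ge c\langle l\rangle^2$ for all $l\ne k$. For these $k$, choose $\phi_k(t)$ smoothly with $\langle\partial_t\phi_k,\phi_k\rangle=0$. Differentiating the eigenvalue equation gives
$$\frac d{dt}|y_k|\le\sum_{l\ne k}\frac{|\langle(\partial_tV)\phi_l,\phi_k\rangle|}{|\lambda_k-\lambda_l|}\,|y_l|.$$
For a cutoff $r_*$, set
$$w_k(t)=\exp\big(b\ell(\min(r_k,r_*))-s(t)r_k\big),\qquad Z=\sum_{|k|>k_*}w_k|y_k|.$$
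The solution is smooth, so this series may be differentiated termwise. By Lemma 2.3, uniformly in $r_*$,
$$\sum_{|k|>k_*,\ k\ne l}w_k\frac{|\langle(\partial_tV)\phi_l,\phi_k\rangle|}{|\lambda_k-\lambda_l|}\le C\dot s\,\langle l\rangle^{2b-2}w_l.$$
For $|l|\le k_*$ we use $|y_l|\le1$. Since $2b-2<1$, we obtain
$$\dot Z\le\dot s\sum_{|l|>k_*}\big(C\langle l\rangle^{2b-2}-r_l\big)w_l|y_l|+C\dot s\le C\dot s\,(Z+1).$$

At $t=0$ and $t=T$, the eigenbasis is the Fourier basis up to phases. Moreover, $Z(0)\le\|\psi_0\|_{b\ell}<\infty$. Grönwall's lemma and the limit $r_*\to\infty$ give
$$|\widehat{\psi(T)}(k)|\le Ce^{Cr_k-b\ell(r_k)}.$$
Applying this with a slightly larger $b<3/2$ proves the stated estimate.

Finally, a potential of bounded variation is an $L^1$ limit of smooth compactly supported potentials, with comparable bounds on their size and variation. The corresponding solutions converge in $L^2$, and the estimate passes to the limit. ∎
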